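\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\R{\mathbb R}
\newcommand\diag{\mathrm{diag}}
\newcommand\Lap{\mathcal L}

\title{$E$-optimality of exact block designs for treatment-control comparisons when balance is impossible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate block design is $E$-optimal for comparisons with a control precisely when the control takes half of each block and the test treatments are equally replicated. We study exact designs, for which this is usually impossible. For even, possibly unequal, block sizes, we give an explicit bound on the $E$-criterion and characterize all designs that attain it. The bound is within $O(a^{-3})$ of the optimum, where $a$ is the replication of the test treatments, uniformly in the number of treatments. It holds above a replication threshold that, for equal block sizes, is best possible up to an additive constant. For bounded block sizes of either parity and sufficiently many blocks, we prove that every $E$-optimal design satisfies rounded versions of the two approximate conditions, and a third condition that has no approximate counterpart. The optimal value is determined up to an error of third order.
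\end{abstract}

\section{Introduction}

Suppose that $v\ge2$ test treatments, labelled $1,\ldots,v$, are to be compared with a control, labelled $0$, in $n$ trials arranged in $d$ blocks. The responses follow the additive model
$$Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+e_j,\quad j=1,\ldots,n,$$
with treatment effects $\tau_i$, block effects $\theta_k$, and uncorrelated errors of mean zero and common variance. A design is $E$-optimal if it minimizes the largest eigenvalue of the covariance matrix of the least squares estimators of $\tau_1-\tau_0,\ldots,\tau_v-\tau_0$. Other criteria are reviewed by \cite{HJM}.

Theorem 1 of \cite{Rosa} settles the approximate problem: a design is $E$-optimal if and only if the control takes half of each block and the test treatments are equireplicated. This yields optimal exact designs when all block sizes are even and $v$ divides $n/2$. For blocks of a common size, \cite{MN} proved that an exact design is $E$-optimal if the control takes half of each block, up to rounding, and concurs equally often with all test treatments. As \cite{Rosa} observes, the optimal designs of \cite{MW} belong to this class.

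All these designs attain the elementary bound $\Lambda$ of Proposition \ref{pBasic} below. This is possible only if a certain integer determined by the block sizes is divisible by $v$. We are not aware of general results for the other $v-1$ residues, and they are the subject of this paper.
\bigskip

We replace $\Lambda$ by a smaller bound $U$, and the two conditions of the approximate theory by four conditions (i)--(iv). For even block sizes and replication above an explicit threshold, no design exceeds $U$, and (i)--(iv) characterize equality (Theorem \ref{tBound}). The optimal value is very close to $U$ even when equality is unattainable (Theorem \ref{tNear}). Slightly below the threshold, it can happen that \emph{no} $E$-optimal design gives half of the trials to the control (Proposition \ref{pSharp}). For many blocks of arbitrary bounded sizes, we show that \emph{every} $E$-optimal design satisfies (i)--(iii), whatever the residue (Theorem \ref{tGeneral}).

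Bounding an eigenvalue by averaging over classes of treatments is a standard device; see \cite{Constantine}. Our problem also resembles the minimization of the spectral radius of a graph with given numbers of vertices and edges, studied by \cite{CGM}. \cite{BEH} solve a relaxation of that problem to weighted graphs, and their extremal graphs, like our designs, have two classes whose degrees differ by one.

\subsection{Experimental designs}

The block sizes $m_1,\ldots,m_d\ge2$ are given; the smallest is $m_-$ and the largest is $m_+$. An exact design $\xi$ consists of non-negative integers $\xi(i,k)$, the numbers of trials with treatment $i$ in block $k$, such that $\sum_i\xi(i,k)=m_k$. Optimality always refers to the class of all such designs. We write $X(\xi)=(\xi(i,k))_{i,k}$, $Z=(\xi(i,k))_{i>0,k}$ and $r_i=\sum_k\xi(i,k)$. The information matrix for the comparisons with the control is
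$$N=\diag(r_1,\ldots,r_v)-Z\,\diag(m_1^{-1},\ldots,m_d^{-1})Z^T$$
(see \cite{BT}). Let $\lambda(\xi)$ be its smallest eigenvalue. The $E$-optimal designs are those that attain $\lambda^*=\max_\xi\lambda(\xi)$.

For test treatments $i\ne j$, put
$$c_i=\sum_k\frac{\xi(0,k)\xi(i,k)}{m_k},\qquad w_{ij}=\sum_k\frac{\xi(i,k)\xi(j,k)}{m_k}.$$
Then $N=\diag(c)+\Lap$, where $\Lap$ is the Laplacian matrix given by $x^T\Lap x=\sum_{i<j}w_{ij}(x_i-x_j)^2$. The off-diagonal entries of $N$ are non-positive, so $\lambda(\xi)$ has a non-negative eigenvector. Consequently, any positive eigenvector of $N$ belongs to $\lambda(\xi)$.

Let $\lambda_1\le\ldots\le\lambda_v$ be the eigenvalues of $N$. For $x\ne0$, let $\rho=x^TNx/x^Tx$ and $\sigma=\|Nx-\rho x\|/\|x\|$. We use the inequalities of \cite{Temple} and \cite{BD},
\begin{equation}\label{eTemple}
(\rho-\lambda_1)(\lambda_2-\rho)\le\sigma^2\le(\rho-\lambda_1)(\lambda_v-\rho).
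\end{equation}
They hold because $(N-\lambda_1I)(N-\lambda_2I)$ and $(N-\lambda_1I)(\lambda_vI-N)$ are non-negative definite.

\section{$E$-optimality}

\subsection{Optimality conditions}

Define the \emph{denominator} of a block to be $2$ if its size is even, and to be its size otherwise. Let $L$ be the least common multiple of the denominators. Define $\Lambda$ and the integers $a,t,s$ by
$$\Lambda=\frac1v\sum_k\frac{\lfloor m_k^2/4\rfloor}{m_k},\qquad Lv\Lambda=av+t,\quad 0\le t<v,\qquad s=v-t.$$
For a partition of the test treatments into classes $A$ and $B$, let $f_i$ be the sum of $w_{ij}$ over all $j$ in the class that does not contain $i$, and let $w(A,B)=\sum_{i\in A}f_i$. We consider the following conditions on a design.
\begin{itemize}
\item[(i)] $|\xi(0,k)-m_k/2|\le1/2$ for every block $k$.
\item[(ii)] $Lc_i=a+1$ on a set $A$ of $t$ test treatments, and $Lc_i=a$ on its complement $B$.
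\item[(iii)] $w(A,B)$ equals its maximum $W$ over all designs satisfying (i) and (ii).
\item[(iv)] $f_i$ is constant on $A$ and constant on $B$.
\end{itemize}
Under (i), the numbers $Lc_i$ are integers with sum $av+t$, so (ii) says that they are as equal as possible. If $t=0$, then (iii) and (iv) are void, and we put $U=\Lambda$.

If $t>0$ and $W>0$, we put $U=a/L+u$, where $u$ is the unique root in $(0,t/(Lv))$ of the quadratic equation
\begin{equation}\label{eU}
u\Big(\frac1L-u\Big)=\frac{vW}{ts}\Big(\frac t{Lv}-u\Big).
\end{equation}
Thus $U<\Lambda$. With $\varepsilon=su/W$, we have
\begin{equation}\label{eEps}
u=\frac{W\varepsilon}s,\qquad\Big(\frac1L-u\Big)(1-\varepsilon)=\frac{W\varepsilon}t,
\end{equation}
and so $0<\varepsilon<1$. For a set $A$ of test treatments, $x_A\in\R^v$ denotes the vector with entries $1-\varepsilon$ on $A$ and $1$ elsewhere.

Part (a) of the next proposition is the argument of \cite{MN} and \cite{Rosa}, written for arbitrary block sizes.

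\begin{proposition}\label{pBasic}
(a) Every design has $\lambda(\xi)\le\Lambda$, with equality if and only if $t=0$ and (i), (ii) hold. If (i) fails, then $\lambda(\xi)\le\Lambda-1/(vm_+)$.

(b) Let $t>0$ and $W>0$. A design satisfying (i)--(iii) has $\lambda(\xi)\le U$, with equality if and only if (iv) holds.
\end{proposition}

\begin{proof}
The sum $1_v^TN1_v=\sum_k\xi(0,k)(m_k-\xi(0,k))/m_k$ equals $v\Lambda$ under (i), and is at most $v\Lambda-1/m_+$ otherwise. The vector $1_v$ minimizes the Rayleigh quotient if and only if $N1_v=c$ is constant. This proves (a).

For any design and any partition $A,B$,
\begin{equation}\label{eRes}
((N-UI)x_A)_i=\begin{cases}(c_i-U)(1-\varepsilon)-\varepsilon f_i,&i\in A,\\ c_i-U+\varepsilon f_i,&i\in B.\end{cases}
\end{equation}
Under (ii), these entries are, by \eqref{eEps},
\begin{equation}\label{eRes2}
\varepsilon(W/t-f_i)\ \text{ for }i\in A,\qquad\varepsilon(f_i-W/s)\ \text{ for }i\in B.
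\end{equation}
Under (iii) they sum to zero on each class, so the Rayleigh quotient of $x_A$ is $U$. The positive vector $x_A$ is an eigenvector if and only if (iv) holds.
\end{proof}

Part (b) does not yet prove the optimality of any design, because designs that violate (i)--(iii) might exceed $U$. Sometimes they do, and our main task is to determine when they cannot.

\subsection{Blocks of even sizes}

In this subsection $m_k=2h_k$ for all $k$. Then $L=2$ and $n/2=av+t$. Conditions (i) and (ii) say that $\xi(0,k)=h_k$, that $r_i=a+1$ on $A$, and that $r_i=a$ on $B$. Such designs always exist. Proposition \ref{pBasic} settles the case $t=0$, so we assume $t>0$.

Condition (iii) can be made explicit. Increase $\gamma$ from $0$ to $1$ and round each $\gamma h_k$ to a nearest integer, breaking ties as needed (Webster's method of apportionment). We obtain $\gamma\in[0,1]$ and integers $0\le\alpha_k^*\le h_k$ such that
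$$|\alpha_k^*-\gamma h_k|\le1/2,\qquad\sum_k\alpha_k^*=t(a+1).$$
Suppose that (i) and (ii) hold, and that block $k$ has $\alpha_k$ trials with treatments from $A$. As $\sum_k\alpha_k$ is fixed, $w(A,B)=\sum_k\alpha_k(h_k-\alpha_k)/m_k$ differs from $-\sum_k(\alpha_k-\gamma h_k)^2/m_k$ by a constant. Hence
\begin{equation}\label{eW}
\text{(iii)}\iff|\alpha_k-\gamma h_k|\le\tfrac12\text{ for all }k,\qquad W=\sum_k\frac{\alpha_k^*(h_k-\alpha_k^*)}{m_k}.
\end{equation}
Once the $\alpha_k$ are chosen, (iv) is a system of linear equations in $\xi$.

If $m_-\ge4$ and $a\ge1$, then $W>0$. Indeed, $\alpha_k^*=0$ implies $\gamma\le1/4$, and $\alpha_k^*=h_k$ implies $\gamma\ge3/4$. So $W=0$ would force $t(a+1)\in\{0,n/2\}$, which is false.

\begin{theorem}\label{tBound}
Let all block sizes be even, let $n/2=av+t$ with $0<t<v$, and suppose that
\begin{equation}\label{eThr}
T:=a\Big(1-\frac2{m_-}\Big)\ge\frac{m_+}2+2.
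\end{equation}
Then every design satisfies $\lambda(\xi)\le U$, with equality if and only if (i)--(iv) hold. In particular, if some design satisfies (i)--(iv), then these conditions characterize the $E$-optimal designs.
\end{theorem}

\begin{proof}
Note that \eqref{eThr} implies $m_-\ge4$ and $T\ge4$. We introduce the multipliers
$$\begin{aligned}
p&=U\varepsilon(2-\varepsilon)-a\big(\varepsilon-(1-\gamma)\varepsilon^2\big),\\
p'&=(a+1)\big(\varepsilon-(1-\gamma)\varepsilon^2\big)-U\varepsilon(2-\varepsilon).
\end{aligned}$$
They satisfy
\begin{equation}\label{eMult}
p+p'=\varepsilon-(1-\gamma)\varepsilon^2,\qquad U(1-\varepsilon)^2+(a+1)p=U-ap'=:\kappa.
\end{equation}

We first bound them. Since $|\alpha_k^*/h_k-\gamma|\le1/m_-$, formula \eqref{eW} gives
$$2W\ge sa(\gamma-1/m_-),\qquad 2W\ge t(a+1)(1-\gamma-1/m_-).$$
Using $U=a/2+u$, $u<1/2$ and \eqref{eEps}, we obtain
$$\begin{aligned}
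p&=\varepsilon^2\big(2W/s+a(\tfrac12-\gamma)-u\big)\ge(T-1)\varepsilon^2/2,\\
p'&=(\tfrac12-u)\varepsilon(2-\varepsilon)+(a+1)(\gamma-\tfrac12)\varepsilon^2\\
&\ge\varepsilon^2\big(2W/t+(a+1)(\gamma-\tfrac12)\big)>T\varepsilon^2/2.
\end{aligned}$$
We combine these inequalities with $p+p'\le\varepsilon$. Writing $\zeta=\varepsilon/(1-\varepsilon)$, we get
\begin{equation}\label{eMultUp}
\begin{gathered}
\varepsilon<\frac1{T-1/2},\qquad p'\le\varepsilon-\frac{T-1}2\varepsilon^2\le\frac1{2T-2},\\
\frac p{(1-\varepsilon)^2}<\zeta-\frac{T-2}2\zeta^2\le\frac1{2T-4}.
\end{gathered}
\end{equation}
By \eqref{eThr}, it follows that $\varepsilon(h_k+1)<1$ for all $k$, and that
$$\Delta:=\min\Big\{p,\ p',\ \frac{(1-\varepsilon)^2}{m_+}-p,\ \frac1{m_+}-p'\Big\}>0.$$

Now let $\xi$ be an arbitrary design. Let $A$ be the set of test treatments with $r_i\ge a+1$, whatever its size. Let $B$ be its complement, and let $x=x_A$. Consider a block of size $m=2h$ with $h-j$ control trials, $\alpha$ trials from $A$, and $\beta=h+j-\alpha$ trials from $B$. Its contribution to $x^TNx$ is
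$$F=\big((h-j)\alpha(1-\varepsilon)^2+(h-j)\beta+\alpha\beta\varepsilon^2\big)/m.$$
Put $G(j,\alpha)=F+p\alpha-p'\beta$. By \eqref{eMult},
$$mG(j,\alpha)=h^2-j^2-mp'(h+j)+2\varepsilon\alpha j+\varepsilon^2\alpha(2\gamma h-\alpha).$$
Thus $G(0,\alpha)$ attains its maximum $G^*$ over the integers exactly when $|\alpha-\gamma h|\le1/2$.

The derivative of $mG$ in $\alpha$ is $2\varepsilon(j+\varepsilon(\gamma h-\alpha))$. Because $\varepsilon(h+1)<1$, on $0\le\alpha\le h+j$ it is positive if $j\ge1$ and negative if $j\le-1$. Therefore
$$\begin{aligned}
G(j,\alpha)&\le G(j,h+j)=G(0,h)-j\Big(\frac{j(1-\varepsilon)^2}m-p\Big)\le G^*-\Delta&&(j\ge1),\\
G(j,\alpha)&\le G(j,0)=G(0,0)-|j|\Big(\frac{|j|}m-p'\Big)\le G^*-\Delta&&(j\le-1).
\end{aligned}$$

Let $G_k$ and $G_k^*$ be the values for block $k$. Summing over the blocks and using \eqref{eMult} gives
$$x^T(N-UI)x=\sum_kG_k-v\kappa-p\sum_{i\in A}(r_i-a-1)-p'\sum_{i\in B}(a-r_i).$$
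For a design satisfying (i)--(iii), the left side is zero and $G_k=G_k^*$. Hence $v\kappa=\sum_kG_k^*$, and for every design
$$x^T(UI-N)x=\sum_k(G_k^*-G_k)+p\sum_{i\in A}(r_i-a-1)+p'\sum_{i\in B}(a-r_i).$$
All terms on the right are non-negative, so $\lambda(\xi)\le U$. They all vanish only if (i)--(iii) hold, and Proposition \ref{pBasic}(b) completes the characterization of equality. For later use we note that, since $x^Tx\le v$,
\begin{equation}\label{eGap}
\lambda(\xi)\le U-\Delta/v\quad\text{if (i) or (ii) fails.}\qedhere
\end{equation}
\end{proof}

For example, take $v=3$, four blocks of size $6$ and four of size $8$. Then $a=9$, $t=1$, $\gamma=3/8$, and \eqref{eThr} holds. The design
$$X(\xi)=\begin{pmatrix}
3&3&3&3&4&4&4&4\\
1&1&1&1&2&2&1&1\\
1&1&1&1&1&1&2&1\\
1&1&1&1&1&1&1&2
\end{pmatrix}$$
satisfies (i)--(iv), and so it is $E$-optimal. For equal block sizes, we can say exactly when $U$ is attained.

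\begin{corollary}\label{cEqual}
Let all blocks have size $2h\ge4$, let $dh=av+t$ with $0<t<v$ and $a\ge h+6$, and put $\alpha=\lfloor t(a+1)/d\rfloor$. Then $\lambda^*=U$ if and only if
$$t\mid d\alpha(\alpha+1)\quad\text{and}\quad s\mid d(h-\alpha)(h-\alpha-1).$$
In that case, a design is $E$-optimal if and only if it satisfies (i) and (ii), each block has either $\alpha$ or $\alpha+1$ trials from $A$, and treatments of the same class have equally many trials in the blocks of the first kind.
\end{corollary}

\begin{proof}
We have $T\ge h+5-6/h\ge h+2$, and we may take $\gamma=(\alpha+1/2)/h$. The stated conditions are then (i)--(iv). There are $d_1=sa-(h-\alpha-1)d$ blocks of the first kind and $d_2=t(a+1)-\alpha d$ of the second. Since a treatment may be repeated in a block, (iv) can be met if and only if $t\mid(\alpha+1)d_2$ and $s\mid(h-\alpha)d_1$.
\end{proof}

The two divisibility conditions always hold for $v\le3$, but not in general. The next theorem does not assume that (iv) can be met. Its proof uses Theorem 1.1 of \cite{MSS}: for every $\nu\ge3$ and every order, there are $\nu$ permutation matrices whose sum has norm at most $2\sqrt{\nu-1}$ on the vectors with zero sum.

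\begin{theorem}\label{tNear}
There is an absolute constant $C$ such that, under the assumptions of Theorem \ref{tBound},
$$U-\frac C{a^3m_-^2}\le\lambda^*\le U.$$
Moreover, let $\eta=\min\{1,(2T-4)/m_+-1\}$. If $Cv\le\eta a^2m_-^2$, then every $E$-optimal design gives exactly half of each block to the control and replicates each test treatment $a$ or $a+1$ times.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute. Any design satisfying (i) and (ii) has $\lambda(\xi)\ge a/2>U-1/2$. As $m_-\le2a$, it suffices to prove the lower bound for $a\ge206$. We construct a design that satisfies (i)--(iii), nearly satisfies (iv), and has a large second eigenvalue.

In block $k$, reserve $h_k$ trials for the control, $\alpha_k^*$ for $A$ and $h_k-\alpha_k^*$ for $B$. Give each test trial of this block the label $\alpha_k^*/m_k$. All labels lie in an interval of length $1/m_-$. The sum of the labels received by treatment $i$ is $f_i$ if $i\in B$, and $(a+1)/2-f_i$ if $i\in A$. To \emph{deal} a set of trials to a class means to sort them by label, cut the list into consecutive batches of the size of the class, and give each treatment one trial from each batch, in any way. The label sums produced by one deal differ by at most $1/m_-$.

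Let $P=B$ if $\gamma\le1/2$ and $P=A$ otherwise, and let $P'$ be the other class. Block $k$ has at least $\lfloor h_k/2\rfloor\ge h_k/3$ trials for $P$. Hence $a|P'|\le2(a+1)|P|$, and $|P'|\le3|P|$. Deal all the $P'$-trials.

Next we form disjoint pairs of $P$-trials, called links. In a block with at least two $P$-trials, pair them up, leaving at most one. A block with a single $P$-trial has size $4$ or $6$; attach it to the treatment of one of its $P'$-trials. Pair up the $P$-trials of blocks that have the same size and are attached to the same treatment. This leaves at most $2|P'|\le6|P|$ of them unpaired. Altogether there are at least $(a-6)|P|/3$ links, and the two trials of each link have the same label.

Let $\nu=\lfloor a/3\rfloor-2$, so that $\nu\ge(a+1)/4$ and $2\sqrt{\nu-1}\le\nu/2$. Take permutations $\pi_1,\ldots,\pi_\nu$ of $P$ given by the theorem of \cite{MSS}. Sort $\nu|P|$ of the links by label and cut them into $\nu$ batches. Assign the pairs of treatments $(i,\pi_l(i))$, $i\in P$, to the links of batch $l$. Finally, deal the remaining $P$-trials. The $P$-trials have now been assigned by three deals, so $f_i$ varies by at most $3/m_-$ on each class. The design satisfies (i)--(iii). By \eqref{eRes2}, \eqref{eMultUp} and $T\ge a/2$, the vector $x_A$ has
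\begin{equation}\label{eSmall}
\rho=U,\qquad\sigma=O(1/(am_-)).
\end{equation}

To bound $\lambda_2$, let $y\in\R^v$. For a test trial $e$, write $y_e$ for the entry of its treatment. Let $\bar y_k$ be the mean of $y_e$ over the test trials of block $k$, and let $y_P$ be the mean of $y$ on $P$. Then
$$V:=\sum_k\sum_{e\text{ in }k}(y_e-\bar y_k)^2=2y^T\Lap y.$$
The difference of $y$ across a link is a signed sum of two or four deviations $y_e-\bar y_k$; for a link between two blocks, we pass through the treatment to which they are attached. Distinct links use distinct trials. Thus
$$4V\ge\sum_{l=1}^\nu\sum_{i\in P}(y_i-y_{\pi_l(i)})^2\ge\nu\sum_{i\in P}(y_i-y_P)^2.$$
At least a third of the test trials in each block are $P$-trials, and for each of these $(\bar y_k-y_P)^2\le2(y_e-\bar y_k)^2+2(y_e-y_P)^2$. Hence
$$\begin{aligned}
a\sum_{i=1}^v(y_i-y_P)^2&\le V+\sum_kh_k(\bar y_k-y_P)^2\\
&\le7V+6(a+1)\sum_{i\in P}(y_i-y_P)^2\le103V.
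\end{aligned}$$
So the second smallest eigenvalue of $\Lap$ is at least $a/206$, and $\lambda_2-U\ge a/206-1/2\ge a/412$. The lower bound follows from \eqref{eTemple} and \eqref{eSmall}.

For the last assertion, \eqref{eW} gives $2W\le sa$ and $2W\le t(a+1)$. By \eqref{eEps}, $1\le(2a+1)\varepsilon/(1-\varepsilon)$, that is, $\varepsilon\ge1/(2a+2)$. Hence $p,p'\ge(T-1)\varepsilon^2/2=\Omega(1/a)$. Also $1/m_+-1/(2T-4)\ge\eta/(2a)$, so \eqref{eMultUp} gives $\Delta=\Omega(\eta/a)$. After $C$ is enlarged, \eqref{eGap} shows that a design violating (i) or (ii) falls below the lower bound just proved.
\end{proof}

We now show that the threshold cannot be lowered by more than a constant.

\begin{proposition}\label{pSharp}
Let $h\ge4$ and $1\le a\le h-3$. Take $v=h(h-1)$ and $d=a(h-1)+1$ blocks of size $2h$, so that $n/2=av+h$. Then $\lambda^*>U$, and no $E$-optimal design has $r_0=n/2$.
\end{proposition}

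\begin{proof}
Put $h+1$ control trials in each of $h$ blocks, and complete these blocks by using every test treatment once. Put $h$ control trials in each of the other blocks, and complete them by using every test treatment $a-1$ times. All $c_i$ equal $\lambda_0=(a+1/h)/2$, so $\lambda^*\ge\lambda_0$.

Consider a design with $r_0=n/2$. If some $r_i<\lambda_0$, then $\lambda(\xi)<\lambda_0$. Otherwise all $r_i>\lambda_0$, because $\lambda_0$ is not an integer. Put $x_i=r_i/(r_i-\lambda_0)$ and $S=\sum_{i>0}r_ix_i$. The Cauchy--Schwarz inequality gives $x^T(N-\lambda_0I)x\le S-S^2/n$. Now
$$S=4v\lambda_0+\sum_{i>0}\frac{(r_i-2\lambda_0)^2}{r_i-\lambda_0},\qquad4v\lambda_0=n-2.$$
By convexity, $S$ is smallest when $h$ replications equal $a+1$ and the others equal $a$. Hence
$$S\ge n-2+\frac{2(h-1)^2}{h(a+2)-1}+\frac{2(h-2)}{ha-1}>n-2+\frac{2(h-1)}h+\frac2h=n,$$
and the Rayleigh quotient of $x$ is less than $\lambda_0$. So the design is not $E$-optimal.

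For a design satisfying (i)--(iii), this $x$ is constant on $A$ and on $B$. By \eqref{eEps}, $U$ is the smallest Rayleigh quotient of such vectors. Thus $U<\lambda_0$.
\end{proof}

In this family, $a\ge h+8$ implies $\eta\ge1/h$, so Theorem \ref{tNear} applies when $h$ is large. Then every $E$-optimal design satisfies (i) if $a\ge h+8$, and none does if $a\le h-3$.

\subsection{Blocks of arbitrary sizes}

We now allow odd and even block sizes together. We fix $v$ and an upper bound $M$ on the block sizes, and all implied constants depend only on $v$ and $M$. Let $b$ be the number of blocks of size at least $3$. The blocks with a given denominator form a \emph{group}. Thus the even blocks, if there are any, form one group, and each odd size that occurs forms another.

\begin{theorem}\label{tGeneral}
There is $K=K(v,M)$ such that the following holds whenever $b\ge K$.
\begin{itemize}
\item[(a)] Every $E$-optimal design satisfies (i), and $\lambda^*=\Lambda-O(1/b)$.
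\item[(b)] Suppose also that each group has at least $K$ blocks. Then every $E$-optimal design satisfies (i)--(iii). If some design satisfies (i)--(iv), then $\lambda^*=U$ and these conditions characterize the $E$-optimal designs. Otherwise $U-\lambda^*$ is positive and of exact order $b^{-3}$.
\end{itemize}
\end{theorem}

\begin{proof}
By a \emph{collection} we mean a multiset of blocks of sizes at most $M$, filled with treatments in accordance with (i). The quantities $c_i$ and $w_{ij}$ are additive over collections and are multiples of $1/M!$. A collection is \emph{flat} if its $c_i$ are all equal. Under (i), blocks of size $2$ do not contribute to $\Lap$, so $\|\Lap\|=O(b)$.

\emph{Step 1.} There is $K_0=K_0(v,M)$ such that, if each group has at least $K_0$ blocks, then (i) and (ii) can be satisfied with any prescribed set $A$ of size $t$.

Under (i), the group with denominator $\ell$ contributes to $\ell c$ an integer vector with a fixed sum $n_\ell$, which is at least the number of its blocks. Every integer vector $y$ with sum $n_\ell$ and entries at least $M^2$ arises in this way. For $\ell=2$, use $y$ as the vector of replications. For $\ell=2h+1$, write $y_i=hy_i'+(h+1)y_i''$ with non-negative integers $y_i',y_i''$. The sum $n_\ell$ is $h(h+1)$ times the number of blocks. Hence $\sum y_i'=(h+1)d'$ and $\sum y_i''=hd''$, where $d',d''$ are integers that add up to the number of blocks. Use the replications $y'$ in $d'$ blocks with $h$ control trials, and $y''$ in $d''$ blocks with $h+1$ control trials.

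Choose integer vectors $y^{(\ell)}$ with sums $n_\ell$ and entries within $1$ of $n_\ell/v$. Let $\delta$ be the required vector $Lc$ minus $\sum_\ell(L/\ell)y^{(\ell)}$. It is a bounded integer vector with zero sum. The numbers $L/\ell$ have greatest common divisor $1$, so there are bounded integers $z_\ell$ with $\sum_\ell z_\ell L/\ell=1$. For large $K_0$, the vectors $y^{(\ell)}+z_\ell\delta$ can all be realized, and they give (ii).

\emph{Step 2.} We prove (a). Arrange all but $O(1)$ blocks in batches of $v!$ blocks of equal size. Fill each batch with all relabellings of the test treatments in one block satisfying (i). If the size is at least $3$, choose this block to contain two different test treatments. Every batch is flat. Fill the remaining blocks in any way that satisfies (i).

This design has $c_i=\Lambda+O(1)$ and $w_{ij}=\Omega(b)$ for all $i\ne j$, and hence $\lambda_2-\Lambda=\Omega(b)$. By \eqref{eTemple} with $x=1_v$, we get $\lambda^*\ge\Lambda-O(1/b)$. Now (a) follows from Proposition \ref{pBasic}(a).

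Under the assumption of (b), we may leave at least $K_0$ blocks of each group outside the batches and fill the unbatched blocks by Step 1. The design then satisfies (ii). If $t=0$, Proposition \ref{pBasic}(a) proves (b). From now on let $t>0$. The same design shows that $W=\Theta(b)$. By \eqref{eU} and \eqref{eEps},
$$u=\frac t{Lv}-O(1/b),\qquad\varepsilon=\Theta(1/b).$$

\emph{Step 3.} We show that $\lambda^*\ge U-O(b^{-3})$. A collection is described by the vector that counts its blocks of each of the finitely many possible compositions. By Dickson's lemma, any set of such vectors has only finitely many componentwise minimal elements.

Take a design satisfying (i)--(iii), and consider the collections whose vector $c$ is constant on $A$ and on $B$. Removing one such collection from another leaves a third. Hence the design is a union of minimal non-empty collections of this kind, and these come from a finite list. Arrange all but $O(1)$ of the pieces in batches of $t!\,s!$ identical pieces. Within each batch, apply every permutation of the test treatments that preserves $A$ to exactly one piece.

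This changes neither the block sizes, nor $c$, nor $w(A,B)$. The new design therefore satisfies (i)--(iii), and it has $w_{ij}=W/(ts)+O(1)$ for all $i\in A$, $j\in B$. Thus $\lambda_2-U=\Omega(b)$. By \eqref{eRes2}, the vector $x_A$ has $\rho=U$ and $\sigma=O(1/b)$. The claim follows from \eqref{eTemple}.

\emph{Step 4.} Let $\xi$ be $E$-optimal, and let $A$ consist of $t$ test treatments with the largest $c_i$. We show that
\begin{equation}\label{eBounded}
c_i=\Lambda+O(1)\text{ for all }i,\qquad w(A,B)\le W+O(1).
\end{equation}
By (a), $\xi$ satisfies (i). Put $\delta=c-\Lambda1_v$. The right-hand inequality in \eqref{eTemple}, with $x=1_v$, gives $\|\delta\|^2\le O(1/b)(\|\delta\|+O(b))$. So $\delta$ is bounded, and it takes only finitely many values.

For each of these values, apply Dickson's lemma to the collections whose $c$ deviates from its mean by $\delta$. Apply it also to the non-empty flat collections. It follows that $\xi$ is the union of one collection of bounded size and of flat collections of bounded size. Add to the first collection $O(1)$ flat ones, so that it has at least $K_0$ blocks from each group, and refill it by Step 1. The other blocks form a flat collection, so we obtain a design that satisfies (i) and (ii) with the set $A$. It differs from $\xi$ in $O(1)$ blocks, which proves \eqref{eBounded}.

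\emph{Step 5.} Let $g=\sum_{i\in A}c_i-t(a+1)/L$, which is a multiple of $1/L$. We have $g\ge0$, because either $Lc_i\ge a+1$ throughout $A$ or $Lc_i\le a$ throughout $B$. Comparison with a design satisfying (i)--(iii) gives
$$x_A^T(N-UI)x_A=-\varepsilon(2-\varepsilon)g+\varepsilon^2\big(w(A,B)-W\big).$$
By Step 3, the left side is at least $-O(b^{-3})$. Recall that $\varepsilon=\Theta(1/b)$ and that $w(A,B)-W$ is a multiple of $1/M!$. For large $b$, \eqref{eBounded} therefore forces $g=0$ and $w(A,B)\ge W$, and the Rayleigh quotient of $x_A$ is $\rho=U+O(b^{-2})$. Since $\rho-\lambda_1=O(b^{-2})$ and $\lambda_v-\rho=O(b)$, \eqref{eTemple} yields
$$\|(N-UI)x_A\|=O(b^{-1/2}).$$

Suppose that (ii) fails. As $g=0$, some $i\in A$ has $Lc_i\le a$, or some $i\in B$ has $Lc_i\ge a+1$. By \eqref{eRes}, the corresponding entry of $(N-UI)x_A$ is at most $-u(1-\varepsilon)$ in the first case and at least $1/L-u$ in the second. Both numbers are bounded away from zero, a contradiction for large $b$. So (ii) holds, and $w(A,B)\ge W$ gives (iii).

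Proposition \ref{pBasic}(b) now proves the assertion for the case in which (i)--(iv) can be satisfied. Otherwise, two values $f_i$ in one class of $\xi$ differ by at least $1/M!$. By \eqref{eRes2}, $x_A$ has $\rho=U$ and $\sigma=\Omega(1/b)$. Hence $U-\lambda^*=\Omega(b^{-3})$ by \eqref{eTemple}, which matches Step 3.
\end{proof}

For equal block sizes, the loss caused by a non-zero residue has an explicit leading term.

\begin{corollary}
Fix $v\ge2$ and a common block size $q\ge3$. Let $g=\lceil q/2\rceil$, and let $\psi$ be the piecewise linear function with $\psi(\alpha)=\alpha(g-\alpha)$ at $\alpha=0,\ldots,g$. Then, as $d\to\infty$,
$$\lambda^*=\frac{d\lfloor q^2/4\rfloor}{qv}-\frac{q\,t^2(v-t)^2}{L^2v^3\,\psi(gt/v)\,d}+O(d^{-2}),$$
where the second term is omitted if $t=0$.
\end{corollary}

\begin{proof}
By Theorem \ref{tGeneral} we may assume $t>0$, and then \eqref{eU} gives $\lambda^*=\Lambda-t^2s^2/(L^2v^3W)+O(d^{-2})$. It remains to show that $W=d\psi(gt/v)/q+O(1)$.

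Under (i) and (ii), let block $k$ have $\alpha$ trials from $A$, and put $y_k=\alpha\,\xi(0,k)/\lfloor q/2\rfloor$. If $\xi(0,k)=\lfloor q/2\rfloor$, the block contributes $\psi(y_k)/q$ to $w(A,B)$. Otherwise $q=2h+1$ and $\xi(0,k)=h+1$. Then $\psi(y_k)=\alpha(h-\alpha)(1+2/h)$, so the contribution $\alpha(h-\alpha)/q$ is at most $\psi(y_k)/q$. By (ii), the mean of the $y_k$ is $gt/v+O(1/d)$. The concavity of $\psi$ gives the upper bound on $W$.

For the lower bound, use batches of $v$ blocks with $\lfloor q/2\rfloor$ control trials each. In each batch, use every test treatment $g$ times, and spread the $gt$ trials from $A$ as evenly as possible over the blocks. Such a batch is flat and contributes $v\psi(gt/v)/q$. Leave a bounded number of blocks, at least $K_0$, and fill them by Step 1.
\end{proof}

\section{Discussion}

The characterization of \cite{Rosa} leaves the arrangement of the test treatments in blocks completely free. For exact designs with a non-zero residue, this freedom disappears. With enough blocks, the rounded versions (i) and (ii) of the approximate conditions remain necessary, but they are no longer sufficient. The two classes of test treatments created by the rounding must also have the largest possible weighted concurrence. When this concurrence can be shared equally within each class, we have obtained all $E$-optimal designs.

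When it cannot, our results give necessary conditions and the optimal value up to a third-order term, but not a list of the optimal designs. The constant $K$ in Theorem \ref{tGeneral} is not explicit, and we do not know whether the restriction on $v$ in the second part of Theorem \ref{tNear} can be removed. Proposition \ref{pSharp} shows that experiments whose replication is below about half the block size require different conditions.

\end{document}
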